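# Lower Bounds on the Conversion of Failure Trace Tests into Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests and temporal formulae are two ways of specifying a system, and combining them requires conversions. Bruda, Singh, Uddin, Zhang, and Zuo proposed converting failure trace tests into compact formulae of computation tree logic (CTL). We show that no such conversion can be compact, even on deterministic tests that do have an equivalent formula. Equivalence is taken under their first translation of processes into Kripke structures, with one Kripke state for each available action. For every prime $n$ we construct a deterministic test with $O(n^2)$ states whose shortest equivalent CTL formula has length $2^{\Theta(n2^n)}$. With nondeterminism, $O(n)$ states suffice. We also show that tests occur on every level of the hierarchy of alternations between path quantifiers, and that nondeterministic tests with $O(n)$ states reach level $2^n$. It follows that linear temporal logic (LTL) can be doubly exponentially more succinct than CTL on properties that both express, and that the alternation hierarchy is infinite within their common fragment.

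**Keywords:** failure trace testing, computation tree logic, linear temporal logic, succinctness, quantifier alternation, lower bound

## 1 Introduction

A requirement on a reactive system can be given operationally, as a test that interacts with the system, or declaratively, as a temporal formula. A specification that mixes the two styles can be handed to a single tool only after one style has been converted into the other. The value of such a conversion depends on the size and the shape of its output.

Bruda, Singh, Uddin, Zhang, and Zuo [5] study this problem for failure trace tests and CTL. Their basic conversion follows a test step by step. It produces existential formulae, which are infinite if the test has loops. They then propose a refinement meant to give compact formulae for tests with loops as well [5, Section 5.2].

No conversion can cover all finite-state tests, since CTL cannot count modulo two even along a single path [15]. The natural repair is to convert only those tests that have an equivalent formula. One might hope that these have reasonably short formulae, at least when the test is deterministic. Since passing a test means that *some* run succeeds, one might also hope that few alternations between existential and universal path quantifiers are needed.

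We show that both hopes fail. There are deterministic tests with $O(n^2)$ states whose shortest equivalent formulae have length $2^{\Theta(n2^n)}$. Sharing subformulae still leaves an exponential size. Furthermore, no fixed number of alternations suffices, and a nondeterministic test may need exponentially many. Our tests use seven actions and no deadlock detection. The lower bounds use only finite processes, and they survive the addition to CTL of arbitrary monotone, stutter-invariant path operators. Throughout, processes are turned into Kripke structures by the first of the two translations in [5].

The deterministic case is the delicate one. A property that is hard for CTL must be repeated exponentially often, but not indefinitely, for then no formula would exist. A small deterministic test cannot count that far. We therefore let different branches of the process check different digits of a counter. A formula can then distinguish two situations: either all the digits get checked, which bounds the number of repetitions, or the branches that make the property hard can be recognized and avoided.

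Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 reduces the problem to one about Kripke structures. Section 5 states the main theorem and proves the bounds on length (Sections 5.1 and 5.2), the bounds on alternation (Section 5.3), and their versions for nondeterministic tests and LTL (Section 5.4). Section 6 concludes.

## 2 Preliminaries

We fix the set of actions $A=\{\#,0,1,a,b,e,g\}$. The empty word is $\varepsilon$.

### 2.1 Temporal Logic and Quantifier Alternation

Kripke structures have total transition relations, and path quantifiers range over infinite paths. CTL has its usual semantics, with quantifiers $\mathsf E,\mathsf A$ and operators $\mathsf X,\mathsf F,\mathsf G,\mathsf U,\mathsf R$. Our upper bounds are CTL formulae, while our lower bounds hold for the following larger logic.

A *path operator* is a set $\Omega$ of infinite sequences of vectors from $\{0,1\}^r$ with two properties. It is closed under changing zeros into ones, and duplicating one entry of a sequence does not affect membership. A state satisfies $\mathsf E\Omega(f_1,\dots,f_r)$ if the truth values of $f_1,\dots,f_r$ along some path from that state form a sequence in $\Omega$. For every finite sequence $x$, the set $\Omega_x=\{y:xy\in\Omega\}$ is again a path operator.

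A *formula* is built from atoms (actions, $\top$, and $\bot$) using $\neg,\wedge,\vee,\mathsf{EX}$, and the operators $\mathsf E\Omega$. Its *length* is the size of its syntax tree, and its *next-depth* is the nesting depth of $\mathsf X$.

The operators $\mathsf F,\mathsf G,\mathsf U,\mathsf R$ are path operators. Moreover, $\mathsf A\Omega(f_1,\dots,f_r)$ is equivalent to $\neg\mathsf E\Omega'(\neg f_1,\dots,\neg f_r)$, where the path operator $\Omega'$ consists of the sequences whose bitwise complement is outside $\Omega$. Every CTL formula can therefore be rewritten as a formula in our sense, with the same next-depth and the same number of occurrences of atoms.

In [5] the second argument of until must remain true forever. That variant is also a path operator, and the usual until is definable from the release of [5]. Our results thus hold under either reading.

**Definition 1 (Alternation levels).** The class $\Sigma_0=\Pi_0$ consists of the propositional formulae. The class $\Sigma_{k+1}$ is the closure of $\Pi_k$ under $\wedge,\vee,\mathsf{EX}$, and all $\mathsf E\Omega$. The class $\Pi_{k+1}$ consists of the negations of the formulae in $\Sigma_{k+1}$.

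We identify $\neg\neg f$ with $f$, so that $\Sigma_k\cup\Pi_k\subseteq\Sigma_{k+1}\cap\Pi_{k+1}$. Every formula lies on some level. Up to equivalence, $\Sigma_1$ contains existential CTL and $\Pi_1$ contains universal CTL (ACTL).

### 2.2 Labelled Transition Systems and Failure Trace Testing

A *process* is a state of a labelled transition system (LTS). We write $p\stackrel{w}{\Longrightarrow}q$ if $p$ can reach $q$ with visible trace $w$, and $\mathrm{init}(p)$ for the set of actions $x$ such that $p\stackrel{x}{\Longrightarrow}q$ for some $q$.

A failure trace test [10] is a process that may also use a success action $\gamma$ and a deadlock detection action $\theta$. It synchronizes with the process under test on visible actions. We write $p\ \mathrm{may}\ t$ if some joint run of $p$ and $t$ ends in $\gamma$.

All our tests are finite-state and use neither $\theta$ nor internal actions. Such a test $t$ is a finite automaton. Its language $L(t)$ consists of the words after which it can perform $\gamma$, and $p\ \mathrm{may}\ t$ holds exactly when $p$ has a trace in $L(t)$. A test is *deterministic* if no state has two transitions with the same label.

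## 3 Previous Work

Cerone and Hennessy [6] match may and must tests with fragments of recursive Hennessy–Milner logic, where the loops of a test become fixed points. CTL has only restricted fixed points, and it misses even simple path properties such as $\mathsf{AF}(p\wedge\mathsf Xp)$ [8]. Boker and Shaulian [4] give necessary conditions and sufficient conditions for a path property to be expressible in CTL. The difficulty that CTL has with repeated letters, which goes back to [8], underlies both of our lower bounds.

For the length of CTL formulae that express LTL properties, the strongest earlier bounds known to us concern $\mathsf E(\mathsf Fp_1\wedge\dots\wedge\mathsf Fp_n)$. Wilke [14] proved an exponential bound, which Adler and Immerman [1] raised to $n!$. An automaton for this property already needs exponentially many states. Exponential gaps are also known between modal logics [9], and Pfau [13] recently obtained them for CTL with bi-implication or with shared subformulae. These bounds are singly exponential, whereas ours are doubly exponential. Our counting argument follows the principle of [1], which is to limit the number of instances that one leaf of a formula can serve.

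Maidl [11] studied the common fragment of LTL and ACTL. Bojańczyk [3] showed that it is smaller than the common fragment of LTL and CTL, using the property that all paths lie in $(ab)^*a(ab)^*c^\omega$. In our terms, the first level of the hierarchy does not suffice. The language $Y$ of Section 5.3 and the idea behind its CTL formula are adapted from his example. We know of no earlier result on the higher levels. In contrast with our hierarchy, Benerecetti et al. [2] show that universal quantifiers suffice for the common fragment once CTL is given past operators.

Two further ingredients are classical. Detecting errors in a long computation by guessing their position goes back to Meyer and Stockmeyer [12]. Cycling through a prime number of checkers recalls the construction of Cho and Huynh [7] for the aperiodicity problem.

## 4 From LTS to Kripke Structures and Back

We use the translation $\mathbb K$ of [5, Section 4.1] as it is drawn in Figure 1 of that paper, with one Kripke state for each available action. (The formal definition there also lists states for the other subsets of the available actions.)

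Thus $\mathbb K(p)$ has a state $(s,x)$ labelled $x$ for each LTS state $s$ and each $x\in\mathrm{init}(s)$. If $\mathrm{init}(s)=\emptyset$, then $s$ contributes one unlabelled state with a loop. The successors of $(s,x)$ are all the states contributed by those $s'$ with $s\stackrel{x}{\Longrightarrow}s'$. The states contributed by $p$ are initial.

In [5] formulae are evaluated on the set of initial states. We need only two features of that definition. A formula that begins with $\mathsf E$ holds if it holds at some initial state, and satisfaction is the usual one when there is a single initial state.

**Definition 2 (Equivalence [5]).** A test $t$ and a formula $f$ are *equivalent* if, for every process $p$, we have $p\ \mathrm{may}\ t$ exactly when $\mathbb K(p)\models f$.

By a *structure* we mean a Kripke structure in which every state carries at most one action and every unlabelled state is its own only successor. It is *full* if all its states are labelled.

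For $V\subseteq A^*$, a state $s_0$ has the property $\langle V\rangle f$ if there is a path $s_0\cdots s_\ell$ such that the labels of $s_0,\dots,s_{\ell-1}$ spell a word of $V$ and $s_\ell\models f$. Call $V$ *simple* if it is a finite union of products of letters and sets $B^*$ with $B\subseteq A$. For simple $V$ we can express $\langle V\rangle f$ using disjunction, composition, and

$$\langle x\rangle f=x\wedge\mathsf{EX}f,\qquad \langle B^*\rangle f=\mathsf E\big[\textstyle(\bigvee B)\ \mathsf U\ f\big].$$

The result is in CTL if $f$ is, and it is in $\Sigma_k$ if $f$ is and $k\ge1$.

**Lemma 1.** *Let $t$ be a test as in Section 2.2, with $\varepsilon\notin L(t)$.*

1. *If $f$ expresses $\langle L(t)\rangle\top$ in all structures, then $\mathsf E[\top\,\mathsf R\,f]$ is equivalent to $t$.*
2. *If $f$ is equivalent to $t$, then $f$ expresses $\langle L(t)\rangle\top$ in all finite full structures.*

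*Proof.* The nonempty traces of $p$ are the words spelled by the finite paths of labelled states that start at an initial state of $\mathbb K(p)$. The formula $\mathsf E[\top\,\mathsf R\,f]$ says that some initial state satisfies $f$. This gives Item 1.

For Item 2, turn a finite full structure into an LTS by labelling each edge with the label of its source. For any state $s$, the structure $\mathbb K(s)$ is a copy of the original one, with $s$ as its only initial state. ∎

## 5 The Cost of Converting Tests into CTL

**Theorem 2.** *The following finite-state tests over $A$ exist. None of them uses $\theta$ or internal actions.*

1. *For every prime $n$, a deterministic test with $O(n^2)$ states that has an equivalent CTL formula. The shortest such formula has length $2^{\Theta(n2^n)}$, and every such formula has next-depth at least $2^n$.*
2. *For every $k\ge1$, a deterministic test with $O(k)$ states that is equivalent to a CTL formula in $\Sigma_k$ but to no formula in $\Pi_k$.*
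3. *For every $n\ge1$, two nondeterministic tests with $O(n)$ states. The first has an equivalent CTL formula and satisfies the bounds on length and next-depth of Item 1. The second is equivalent to a CTL formula in $\Sigma_{2^n}$ but to no formula in $\Pi_{2^n}$.*

*Proof.* By Lemma 1 it suffices to study the property $\langle L(t)\rangle\top$. Item 1 follows from Lemmata 3 and 6. Item 2 follows from Lemmata 7 and 9, applied to the language $(\#Y)^{k-1}\#g$ of Section 5.3, which has a deterministic automaton with $O(k)$ states. Item 3 follows from Lemma 11. ∎

### 5.1 A Lower Bound on the Length of Formulae

Fix $n\ge1$ and put $m=2^n-1$. For $0\le c\le m$, let $[c]=c(0)c(1)\cdots c(n-1)$ be the binary numeral of $c$, least significant digit first.

A *block* of *value* $c$ is a word $\#[c]z$ with $c<m$ and $z\in\{a,b,e\}^*$. It is *clean* if $z$ belongs to

$$Z=\{abe,\ bae\}^n,$$

and *dirty* otherwise. No word of $Z$ has two equal adjacent letters. Let $\mathrm{Cl}$ be the set of words that consist of zero or more clean blocks followed by $\#g$.

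A *segment* of a word is a factor that starts with $\#$, contains no other $\#$, and is immediately followed by $\#$. A word is *faulty* if one of its segments is not a block, or if two consecutive segments are blocks of values $c$ and $c'\ne c+1$. A word that is not faulty has at most $m$ segments. Let $\mathrm{Err}$ be the set of faulty words that start with $\#$.

**Lemma 3.** *Let $\mathrm{Cl}\subseteq L\subseteq\mathrm{Cl}\cup\mathrm{Err}$. A formula that expresses $\langle L\rangle\top$ in all finite full structures has at least $\big(2^n/(n+2)\big)^m$ occurrences of atoms, and its next-depth is at least $3nm$.*

*Proof.* Let $W$ consist of the $2^{nm}$ words

$$\#[0]z_0\ \#[1]z_1\cdots\#[m-1]z_{m-1}\ \#,\qquad z_i\in Z.$$

We build a structure with states $(u,\beta)$, where $u$ is a suffix of a word of $W$ and $\beta\in\{0,1\}$. The states $(\varepsilon,1)$ and $(\varepsilon,0)$ are labelled $g$ and $a$ respectively, and each has only a loop. For a letter $x$, the state $(xu,\beta)$ is labelled $x$ and has an edge to $(u,\beta)$. We add the following *extra* edges between these states, for all $\beta$ and $\beta'$:

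$$
\begin{aligned}
(xu,\beta)&\to(xu,\beta')\qquad\text{for }x\in\{a,b,e\},\\
(abeu,\beta)&\to(aeu,\beta'),\\
(baeu,\beta)&\to(beu,\beta').
\end{aligned}
$$

Let $w\in W$. Along any path from $(w,\beta)$ the segments are blocks of values $0,1,2,\dots$, so no faulty word is spelled. From $(w,1)$ we can spell $wg\in\mathrm{Cl}$. A path from $(w,0)$ that reaches the label $g$ must use an extra edge. Such an edge repeats a letter from $\{a,b,e\}$ and so makes a block dirty. Hence $\langle L\rangle\top$ holds at $(w,1)$ and fails at $(w,0)$.

For a formula $f$, let $D(f)$ be the set of suffixes $u$ such that $f$ has different truth values at $(u,0)$ and $(u,1)$. We establish five facts.

(a) *If $f$ is an atom, then $D(f)\subseteq\{\varepsilon\}$.* For $u\ne\varepsilon$ the two states have the same label.

(b) *If $f$ is a Boolean combination and $u\in D(f)$, then $u\in D(f')$ for one of its arguments $f'$.* This is immediate.

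(c) *If $xu\in D(\mathsf{EX}f)$, then $u\in D(f)$. If $\varepsilon\in D(\mathsf{EX}f)$, then $\varepsilon\in D(f)$.* Indeed, the targets of the extra edges do not depend on $\beta$.

(d) *The words $abeu$ and $baeu$ are not both in $D(\mathsf{EX}f)$.* If the first one is, then by (c) the formula $f$ holds at $(beu,0)$ or at $(beu,1)$. Both of these are successors of both $(baeu,0)$ and $(baeu,1)$. So $\mathsf{EX}f$ holds at the latter two states.

(e) *If $u\in D(\mathsf E\Omega(f_1,\dots,f_r))$, then some $D(f_i)$ contains a word obtained from $u$ by deleting a possibly empty prefix over $\{\#,0,1\}$.*

To prove (e), suppose that no $D(f_i)$ contains such a word. Let $u'$ result from deleting the longest such prefix. Every path from $(u,\beta)$ runs without branching to $(u',\beta)$. If $u'=\varepsilon$, the unique paths from $(u,0)$ and $(u,1)$ give the same sequence of truth values. Otherwise, take any path from $(u,\beta)$. Starting at $(u,1-\beta)$, we can run to $(u',1-\beta)$, take the extra edge to $(u',\beta)$, and continue along the given path. This gives the same sequence of truth values with one entry duplicated. In both cases $u\notin D(\mathsf E\Omega(f_1,\dots,f_r))$, which proves (e).

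Now let $f$ express $\langle L\rangle\top$, so that $W\subseteq D(f)$. For each $w\in W$, use (b), (c), and (e) to descend from the root of $f$ to a leaf. During the descent we delete letters from the front of $w$ so that the current word stays in the set $D$ of the current subformula. By (a), all the letters are eventually deleted. Each $\mathsf{EX}$ deletes exactly one letter as long as any remain, and only $\mathsf{EX}$ deletes letters from $\{a,b,e\}$. The next-depth is therefore at least $3nm$.

Fix one descent for each $w$. The *record* of $w$ consists of the leaf reached and, for each $i<m$, the number of letters of $\#[i]$ that were deleted by an $\mathsf{EX}$. Each leaf appears in at most $(n+2)^m$ records.

Suppose that distinct words $w,w'\in W$ have the same record. Their descents follow the same branch of $f$. Consider the last triple $abe$ or $bae$ in which they differ. The suffixes starting there are $abeu$ and $baeu$ for a common $u$. According to the record, equally many earlier letters were deleted by $\mathsf{EX}$ in the two descents. So the first letters of these two suffixes are deleted by the same occurrence of $\mathsf{EX}$, contradicting (d).

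The $2^{nm}$ records are thus distinct, and $f$ has at least $2^{nm}/(n+2)^m$ leaves. ∎

### 5.2 From a Deterministic Test to a CTL Formula

We now need a language between $\mathrm{Cl}$ and $\mathrm{Cl}\cup\mathrm{Err}$ that has both a small deterministic automaton and a CTL formula. Let $n$ be prime.

A *token* is a pair $(j,\delta)\in\mathbb Z_n\times\{0,1\}$, and $j$ is its *track*. The token predicts that digit $j$ of the next numeral is $\delta$. Let $x$ be a block of value $c$, and put $r=0$ if $x$ is clean and $r=1$ if it is dirty. Define

$$(j,\delta)\cdot x=\big(j+r,\ (c+1)(j+r)\big)\qquad\text{if }\delta=c(j),$$

where $j+r$ is computed in $\mathbb Z_n$. If $\delta\neq c(j)$, then $(j,\delta)\cdot x$ is undefined. A block thus acts as a partial injection that shifts all tracks by $r$. Its domain and its range each contain exactly one token on every track.

The test $t_n$ first expects $\#$ and enters the mode $\star$. Its other modes are the tokens. In mode $\star$ it succeeds if the letter just after $\#$ is $g$. In all other cases it reads up to the next $\#$, and then treats the completed segment $x$ as follows.

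- If $x$ is not a block, the test succeeds.
- In mode $\star$, a clean block leaves the mode unchanged. A dirty block of value $c$ changes the mode to the token $(0,(c+1)(0))$.
- In a token mode $q$, the test moves to $q\cdot x$ if this is defined, and succeeds otherwise.

Within a segment the test stores its mode and its position, counted up to $4n+1$. It also stores a bounded amount of other information: the carry, two digits of $c+1$, the previous letter, and a few flags. So $t_n$ is deterministic and has $O(n^2)$ states. A wrong prediction shows that the word read is faulty. Hence $\mathrm{Cl}\subseteq L(t_n)\subseteq\mathrm{Cl}\cup\mathrm{Err}$, and Lemma 3 applies.

It remains to construct a formula. Let $N$ be the set of words in $\#(A\setminus\{\#\})^*$ that are not blocks. Such a word is too short, or its $n$ letters after $\#$ do not form a numeral below $m$, or a later letter is outside $\{a,b,e\}$. So $N$ is simple. Every state that satisfies $\#\wedge\mathsf{EF}\langle N\rangle\#$ satisfies $\langle L(t_n)\rangle\top$. The truth of a formula depends only on the reachable states, so *until the last step of Lemma 6 we consider only structures in which every segment of every path is a block*.

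Call the states labelled $\#$ *nodes*. For a block $x$, write $u\xrightarrow{x}v$ if some path from the node $u$ to the node $v$ spells $x\#$. A token $q$ *survives* the blocks $x_1,\dots,x_\ell$ if $q\cdot x_1\cdots x_\ell$ is defined. It is *safe* at $u$ if it survives every sequence of blocks that can be followed from $u$. Let $S(u)$ be the set of tokens safe at $u$. Then

$$u\xrightarrow{x}v\quad\text{implies}\quad S(u)\cdot x\subseteq S(v)\ \text{ and }\ |S(u)|\le|S(v)|.\tag{1}$$

**Lemma 4.** *If $n$ distinct tokens survive a sequence of blocks, then the sequence has at most $m$ blocks.*

*Proof.* After a block of value $c$, the images of these tokens fill its whole range, which consists of the tokens $(j,(c+1)(j))$ for $j\in\mathbb Z_n$. All of them are in the domain of the next block, so that block has value $c+1$. All values lie in $\{0,\dots,m-1\}$. ∎

A property of nodes is *expressible* if one CTL formula defines it in all the structures under consideration. A map $C$ from nodes to sets of tokens is expressible if each property $q\in C(u)$ is. Any condition on the set $C(u)$ is then expressible.

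The clean blocks of a given value form a finite language. The dirty blocks of that value form a simple language, because their final parts $z$ range over a cofinite subset of $\{a,b,e\}^*$. We can therefore express that some clean, or some dirty, block of a given value leads to a node with a given expressible property.

**Lemma 5.** *The map $S$ is expressible.*

*Proof.* For $k=n-1,\dots,0$ we construct an expressible map $C$ such that at every node

$$S(u)\subseteq C(u),\qquad\text{and}\qquad C(u)=S(u)\ \text{ whenever }|C(u)|>k.\tag{$I_k$}$$

Condition $(I_0)$ gives $C=S$.

Given $C\supseteq S$, call a token $q\in C(u)$ *refuted* at $u$ if there is a step $u\xrightarrow{x}v$ such that $q\cdot x$ is undefined or outside $C(v)$. A refuted token is not safe. If $C$ is expressible, so is the property that $q$ is refuted.

Start with all the tokens at every node, and delete the refuted tokens $m+1$ times in succession. The resulting set $C(u)$ consists of the tokens that survive all sequences of at most $m+1$ blocks from $u$. If $|C(u)|\ge n$, then by Lemma 4 no sequence of $m+1$ blocks starts at $u$, and so $C(u)=S(u)$. This establishes $(I_{n-1})$.

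Assume now $(I_k)$ with $0<k<n$. As $n$ is prime, no nonzero translation fixes a $k$-element subset of $\mathbb Z_n$. We can therefore number the elements of each such subset from $1$ to $k$ so that translations preserve the numbering: number one subset in each orbit, and translate. Number every set of $k$ tokens on distinct tracks according to its tracks, and number the other sets of $k$ tokens arbitrarily. A block that is defined on all of a set of $k$ tokens then maps the $i$-th token of that set to the $i$-th token of its image.

Call a node $u$ *calm* if $|C(u)|=k$ and no token is refuted at $u$. Let $\mathrm{ref}_i$ hold at the nodes $u$ where $|C(u)|=k$ and the $i$-th token of $C(u)$ is refuted. At each node $u$ with $|C(u)|=k$, delete the $i$-th token for every $i$ such that $u$ satisfies

$$\mathsf E\big[(\neg\#\vee\mathrm{calm})\ \mathsf U\ \mathrm{ref}_i\big].\tag{2}$$

The resulting map is expressible. We show that it satisfies $(I_{k-1})$.

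First, the deleted tokens are unsafe. A witness for (2) has the form $u=u_0\xrightarrow{x_1}\cdots\xrightarrow{x_\ell}u_\ell$, where all the nodes but the last are calm and all the sets $C(u_j)$ have size $k$. Calmness and injectivity give $C(u_{j-1})\cdot x_j=C(u_j)$. So the $i$-th token of $C(u)$ is carried to the $i$-th token of $C(u_\ell)$, which is unsafe.

Second, let $U$ be the set of nodes $u$ with $|C(u)|=k$ at which nothing is deleted. Every $u\in U$ is calm. If $u\xrightarrow{x}v$, then $x$ is defined on all of $C(u)$ and maps it into $C(v)$, so $|C(v)|\ge k$. If $|C(v)|>k$, then $C(v)=S(v)$. If $|C(v)|=k$, then $v\in U$, since a witness for (2) at $v$ would extend to one at $u$. By induction on the length of a sequence of blocks, the tokens of $C(u)$ survive every such sequence from $u$. Thus $C(u)=S(u)$ on $U$.

Every node that retains at least $k$ tokens either belongs to $U$ or had more than $k$ tokens to begin with. This proves $(I_{k-1})$. ∎

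**Lemma 6.** *The property $\langle L(t_n)\rangle\top$ is expressed in all structures by a CTL formula of length $2^{O(n2^n)}$.*

*Proof.* Call a node $u$ a *target* if $u\models\mathsf{EX}g$, or if there is a step $u\xrightarrow{x}v$ such that $x$ is dirty of value $c$ and $(0,(c+1)(0))\notin S(v)$. This is expressible by Lemma 5. Call $u$ *winning* if a possibly empty sequence of clean blocks leads from $u$ to a target. By the definition of $t_n$, the winning nodes are those that satisfy $\langle L(t_n)\rangle\top$.

Let the *rank* of $u$ be $|S(u)|$. From a node of rank at least $n$, every sequence of blocks has length at most $m$, by Lemma 4. On these nodes we express winning by unfolding its definition $m$ times.

We treat the ranks $k<n$ in decreasing order. Call a node an *exit* if it is a target, or if a clean block leads from it to a winning node of rank greater than $k$. This is expressible by induction. For $J\subseteq\mathbb Z_n$, let $\mathrm{in}_J$ hold at the nodes of rank $k$ whose safe tokens occupy exactly the tracks in $J$. We claim that a node $u\models\mathrm{in}_J$ is winning if and only if it satisfies

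$$\mathsf E\big[(\neg\#\vee\mathrm{in}_J)\ \mathsf U\ (\mathrm{in}_J\wedge\mathrm{exit})\big].\tag{3}$$

Suppose that clean blocks lead from $u$ to a target. By (1) the ranks along the way do not decrease, and the last node of rank $k$ is an exit. Up to that node the inclusions in (1) are equalities. Clean blocks preserve tracks, so all these nodes satisfy $\mathrm{in}_J$, and (3) holds.

Conversely, take a witness for (3) and cut it at its first exit. All its nodes satisfy $\mathrm{in}_J$. Suppose that it contains a step $u'\xrightarrow{x}v'$ with $x$ dirty. Then (1) gives $J+1\subseteq J$. Since $u'$ is not a target, $S(v')$ has a token on track $0$, so $0\in J$. Hence $J=\mathbb Z_n$, contradicting $|J|\le k<n$. All the blocks of the witness are therefore clean. Exits are winning, so $u$ is winning and the claim is proved.

Combining the cases for all ranks and all $J$, we obtain a CTL formula $\mathrm{win}$ for the winning nodes. In arbitrary structures, $\langle L(t_n)\rangle\top$ is then expressed by

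$$\#\wedge\big(\mathsf{EF}\langle N\rangle\#\ \vee\ \mathrm{win}\big).$$

Each simple language used above is a union of $2^{O(n)}$ products of length $O(n)$. Each condition on a set of tokens is a Boolean combination of size $2^{O(n)}$. The construction therefore has $O(2^n)$ stages, each of which multiplies the greatest length obtained so far by $2^{O(n)}$. ∎

### 5.3 Tests That Need Many Alternations

A *repetition* in a word is a position whose letter equals the next one. Let $Y$ be the set of nonempty words over $\{a,b\}$ whose number of repetitions is different from $1$. Given nonempty *separators* $v_1,v_2,\dots$ over $\{\#,0,1\}$, put

$$H_1=v_1g,\qquad H_{k+1}=v_{k+1}\,Y\,H_k.$$

**Example 1 (A machine that must repeat itself exactly once).** Read $\#$ as a coin, $a$ as tea, $b$ as coffee, and $g$ as a receipt. The test for $H_2=\#Y\#g$ inserts a coin, takes some drinks, inserts another coin, and gets a receipt. It succeeds unless the machine served the same drink twice in a row exactly once. Success is witnessed by one finite run, yet the lemmata below show that a formula for this test needs universal quantifiers as well as existential ones. Every further round of drinks costs another alternation.

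**Lemma 7.** *For any separators, $\langle H_k\rangle\top$ is expressed in all structures by a CTL formula in $\Sigma_k$.*

*Proof.* The case $k=1$ is clear, and prefixing a separator preserves the level. Put $\mu=a\vee b$. It suffices to express $\langle Y\rangle f$ in $\Sigma_{k+1}$ when $f\in\Sigma_k$ and $f$ implies $\neg\mu$.

A *route* is a finite path whose last state satisfies $f$ and whose other states satisfy $\mu$. Define

$$
\begin{aligned}
\mathrm{same}(h)&=(a\wedge\mathsf{EX}(a\wedge h))\vee(b\wedge\mathsf{EX}(b\wedge h)),\\
\mathrm{diff}(h)&=(a\wedge\mathsf{EX}(\neg a\wedge h))\vee(b\wedge\mathsf{EX}(\neg b\wedge h)),\\
h_0&=\mathsf E[\mu\,\mathsf U\,f],\qquad h_{i+1}=\mathsf E[\mu\,\mathsf U\,\mathrm{same}(h_i)].
\end{aligned}
$$

The formula $h_i\in\Sigma_k$ says that some route has at least $i$ repetitions. We claim that $\langle Y\rangle f$ is equivalent to

$$h_2\ \vee\ (\mu\wedge h_0\wedge\neg h_1)\ \vee\ \mathsf E\big[\mu\ \mathsf U\ (h_1\wedge\mathrm{diff}(h_0\wedge\neg h_1))\big].$$

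Where $h_2$ holds, both sides are true. Where $h_1$ fails, no route has a repetition, and both sides reduce to $\mu\wedge h_0$.

It remains to consider a state that satisfies $h_1\wedge\neg h_2$. We must show that the third disjunct holds there exactly when some route has no repetition. Such a route starts in $h_1$ and ends outside $h_1$, so one of its edges witnesses the third disjunct. Conversely, take a witness for that disjunct. It has no repetition up to the state satisfying $h_1$, for otherwise $h_2$ would hold at the start. The next edge is not a repetition. It leads to a state from which a route exists and no route has a repetition. Together these parts form the required route. ∎

Write $s\preceq_{k,d}s'$ if every formula in $\Sigma_k$ of next-depth at most $d$ that holds at $s$ also holds at $s'$. For $k\ge1$, two such states agree on all the formulae in $\Sigma_{k-1}\cup\Pi_{k-1}$ of next-depth at most $d$.

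**Lemma 8.**

1. *If $s'\preceq_{k,d}s$ and every successor of $s$ is a successor of $s'$, then $s\preceq_{k+1,d}s'$.*
2. *Let $\rho$ be a relation between equally labelled states. Suppose that whenever $s\mathrel\rho s'$, every successor $u$ of $s$ is matched by a successor $u'$ of $s'$ with $u\mathrel\rho u'$ or $u\preceq_{k,d}u'$, and every successor $u'$ of $s'$ is matched by such a successor $u$ of $s$. Then $s\mathrel\rho s'$ implies $s\preceq_{k,d}s'$.*

*Proof.* All the formulae considered have next-depth at most $d$.

In Item 1, the formulae of $\Pi_k$ pass from $s$ to $s'$ by assumption. Continue by structural induction, replacing the first state of each witness path by $s'$.

For Item 2 we use induction on $k$. The case $k=0$ holds because the labels agree. Let $k\ge1$. Since $u\preceq_{k,d}u'$ implies $u'\preceq_{k-1,d}u$, the induction hypothesis applies to $\rho^{-1}$. So the formulae of $\Pi_{k-1}$ pass from $s$ to $s'$ whenever $s\mathrel\rho s'$.

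We continue by structural induction, where only $\mathsf E\Omega(f_1,\dots,f_r)$ needs an argument. Match a witness path from $s$ step by step, starting at $s'$. If all the resulting pairs are in $\rho$, the monotonicity of $\Omega$ concludes the proof. Otherwise the first pair $(u,u')$ outside $\rho$ satisfies $u\preceq_{k,d}u'$. Let $x$ be the sequence of truth values before $u$. Then $\mathsf E\Omega_x(f_1,\dots,f_r)$ holds at $u$, and hence at $u'$. The truth values before $u'$ are at least those in $x$, so monotonicity again gives a witness from $s'$. ∎

**Lemma 9.** *For any separators, any $k\ge1$, and any $d\ge0$, there is a finite full structure with states $P_k,Q_k$ such that:*

1. *$\langle H_k\rangle\top$ holds at $P_k$ and fails at $Q_k$;*
2. *$Q_k\preceq_{k,d}P_k$;*
3. *every finite path from $P_k$ or $Q_k$ spells a prefix of a word in $v_k\{a,b\}^+v_{k-1}\cdots\{a,b\}^+v_1(g^*\cup a^*)$.*

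*In particular, no formula in $\Pi_k$ expresses $\langle H_k\rangle\top$ in all finite full structures.*

*Proof.* At each stage we construct two states $P',Q'$ labelled with the last letter of the new separator. We then put in front of each a chain of states spelling the rest of that separator. By Lemma 8(2), these chains preserve the relation between $Q'$ and $P'$.

For $k=1$, take two states labelled $a$ and $g$, each with a loop. Give $Q'$ an edge to the first, and $P'$ edges to both. Lemma 8(1) gives $Q'\preceq_{1,d}P'$.

Given $P_k$ and $Q_k$, add three *lanes* of states $s^i_j$, where $i\in\{0,1,2\}$ and $0\le j\le d$. Label $s_j^i$ with $a$ if $j$ is even and with $b$ if $j$ is odd. The edges are

$$s^i_j\to s^i_{j-1}\ \ (j\geq 1),\qquad s^0_j\to s^1_j\to s^2_j\to s^2_j,$$

$$s^0_0\to Q_k,\qquad s^1_0\to P_k,\qquad s^2_0\to Q_k.$$

Give $Q'$ an edge to $s^0_d$, and give $P'$ edges to $s^0_d$ and $s^1_d$.

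A path from $Q'$ that leaves the lanes does so either at $Q_k$, or at $P_k$ after exactly one repetition within the lanes. From $P'$ we can follow lane $1$ to $P_k$ without a repetition. This gives Item 1, and Item 3 is clear.

For Item 2, apply Lemma 8(2) to the relation consisting of all the pairs $(s_j^2,s_j^1)$ and $(s_j^2,s_j^0)$. Since $Q_k\preceq_{k,d}P_k$, we obtain

$$s^2_j\preceq_{k,d}s^1_j\qquad\text{and}\qquad s^2_j\preceq_{k,d}s^0_j.\tag{4}$$

Next we show that $s^1_j\preceq_{k,j}s^0_j$, by induction on $j$ and then on a formula in $\Sigma_k$ of next-depth at most $j$.

- By (4), the two states agree on the formulae of $\Pi_{k-1}$. Conjunction and disjunction are immediate.
- For $\mathsf{EX}f$ we have $j\ge1$. A witness $s^1_{j-1}$ can be replaced by $s^0_{j-1}$, by induction on $j$. A witness $s^2_j$ can be replaced by $s^1_j$, by (4). Both replacements are successors of $s^0_j$.
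- For $\mathsf E\Omega(f_1,\dots,f_r)$, put $s^0_j$ in front of a witness path from $s^1_j$. Every $f_i$ true at $s^1_j$ is true at $s^0_j$. So the new sequence of truth values is obtained by duplicating the first entry and possibly increasing it.

Lemma 8(2), applied to the single pair $(P',Q')$, now gives $P'\preceq_{k,d}Q'$. Lemma 8(1) then gives $Q'\preceq_{k+1,d}P'$, which completes the induction.

Finally, suppose that a formula in $\Pi_k$ of next-depth $d$ expressed $\langle H_k\rangle\top$. Its negation would be in $\Sigma_k$, true at $Q_k$ and false at $P_k$, contradicting Item 2. ∎

This also gives an explicit counterexample to the unrestricted equivalence stated in [5, Section 5], with formulae taken to be finite and to have the actions as their atomic propositions.

**Corollary 10.** *A deterministic test with language $(\#Y)^*\#g$ is equivalent to no formula.*

*Proof.* Take all the separators to be $\#$. On the paths from $P_k$ and $Q_k$ this language agrees with $H_k$. So no formula in any $\Pi_k$ is equivalent to the test. ∎

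### 5.4 From Nondeterministic Tests to LTL

A nondeterministic test can check the whole counter by itself. For $V\in\{Y,Z\}$ put

$$L_V=\mathrm{Err}\ \cup\ (\#\{0,1\}^nV)^*\#g.$$

**Lemma 11.** *Both $L_Y$ and $L_Z$ are languages of tests with $O(n)$ states. In all structures, $\langle L_Z\rangle\top$ is expressed by a CTL formula of length $2^{O(n2^n)}$, and $\langle L_Y\rangle\top$ by a CTL formula in $\Sigma_{2^n}$. Already in finite full structures, the first property requires length $2^{\Omega(n2^n)}$ and next-depth at least $2^n$, and the second is expressed by no formula in $\Pi_{2^n}$.*

*Proof.* The second part of each language has an automaton with $O(n)$ states. To accept $\mathrm{Err}$, an automaton makes one of two guesses. It may guess a segment and verify that it is not a block. Alternatively, it guesses a position in a numeral $[c]$ and computes the digit of $c+1$ at that position. It then counts $n$ further digits, checks that the last one differs from the computed digit, and waits for $\#$. If all the segments are blocks, this detects exactly the wrong increments. If some segment is not a block, the word is faulty anyway. Both checks take $O(n)$ states.

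The language $\mathrm{Err}$ is simple, being a union of $2^{O(n)}$ products of length $O(n)$. A word of $L_V\setminus\mathrm{Err}$ has at most $m$ segments, which are blocks with consecutive values.

For $L_Z$ we may therefore unfold the star $m$ times, which gives a formula of length $2^{O(nm)}$. Since $L_Z=\mathrm{Cl}\cup\mathrm{Err}$, Lemma 3 gives the lower bounds.

Likewise, $L_Y$ is the union of $\mathrm{Err}$ and finitely many languages $H_k$ with $k\le m+1=2^n$. Lemma 7 gives a CTL formula in $\Sigma_{2^n}$. For the lower bound, apply Lemma 9 with $k=2^n$ and

$$(v_k,\dots,v_2,v_1)=(\#[0],\dots,\#[m-1],\#).$$

No path from $P_k$ or $Q_k$ spells a faulty word, so $L_Y$ agrees with $H_k$ on these paths. Items 1 and 2 of that lemma then exclude every formula in $\Pi_{2^n}$. ∎

The following consequence concerns ordinary Kripke structures and does not involve any translation of processes.

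**Corollary 12.** *There are LTL safety formulae $\varphi_n$ and $\psi_n$ of length $O(n)$, over three atomic propositions, such that $\mathsf A\varphi_n$ and $\mathsf A\psi_n$ are expressible in CTL. The shortest CTL formula for $\mathsf A\varphi_n$ has length $2^{\Theta(n2^n)}$. The property $\mathsf A\psi_n$ is expressed by a CTL formula in $\Pi_{2^n}$ and by no formula in $\Sigma_{2^n}$.*

*Proof.* Map the eight valuations of three propositions onto the seven actions. Every Kripke structure then becomes a full structure, and each action becomes a propositional formula. Conversely, choosing one valuation for each action turns the propositions into disjunctions of actions. These substitutions preserve levels and change lengths by a constant factor. By Lemma 11 it suffices to say in LTL, with length $O(n)$, that a path has a prefix in $L_V$. We then take the negations as $\varphi_n$ (for $Z$) and $\psi_n$ (for $Y$).

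Let $\mathrm{dig}=0\vee1$, where $0$ and $1$ are the actions, and let $\mathrm{nx}(f)=\mathsf X(\neg\mathrm{dig}\ \mathsf U\ (\mathrm{dig}\wedge f))$. Put

$$\mathrm{eq}=\bigvee_{\delta\in\{0,1\}}\big(\delta\wedge\mathrm{nx}^n(\delta\wedge\mathsf F\#)\big),\qquad
\mathrm{ne}=\bigvee_{\delta\in\{0,1\}}\big(\delta\wedge\mathrm{nx}^n(\neg\delta\wedge\mathsf F\#)\big).$$

Let $\mathrm{blk}$ be the conjunction of $1\,\mathsf U\,0$ with the result of applying $f\mapsto\mathrm{dig}\wedge\mathsf Xf$ to $(a\vee b\vee e)\,\mathsf U\,\#$ a total of $n$ times.

Let $\chi_V$ say that the path begins with a word of $V\#$. We obtain $\chi_Z$ from $\#$ by $n$ applications of

$$f\mapsto((a\wedge\mathsf Xb)\vee(b\wedge\mathsf Xa))\wedge\mathsf{XX}(e\wedge\mathsf Xf).$$

With $\mu=a\vee b$ and $\sigma=(a\wedge\mathsf Xa)\vee(b\wedge\mathsf Xb)$, we take

$$\chi_Y=\mu\wedge(\mu\,\mathsf U\,\#)\wedge\neg\Big((\mu\wedge\neg\sigma)\ \mathsf U\ \big(\sigma\wedge\mathsf X((\mu\wedge\neg\sigma)\,\mathsf U\,\#)\big)\Big).$$

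The required formula is the conjunction of $\#$ with the disjunction of

$$
\begin{gathered}
\mathsf F(\#\wedge\mathsf{XF}\#\wedge\neg\mathsf X\,\mathrm{blk}),\\
\mathsf F\big(\#\wedge\mathsf X\big(1\ \mathsf U\ (\mathrm{eq}\vee(0\wedge\mathsf X(\mathrm{dig}\ \mathsf U\ \mathrm{ne})))\big)\big),\\
\big(\neg\#\vee\mathsf X(\mathrm{dig}\ \mathsf U\ \chi_V)\big)\ \mathsf U\ (\#\wedge\mathsf Xg).
\end{gathered}
$$

The first disjunct finds a segment that is not a block. If there is none, the second finds a wrong increment, and the third finds a prefix in $(\#\{0,1\}^nV)^*\#g$. ∎

## 6 Conclusions

Restricting the conversion of [5] to the tests that have an equivalent CTL formula does not make it compact. Even deterministic tests without deadlock detection can force doubly exponential length. The bound on next-depth shows that exponentially many distinct subformulae are needed as well. The output also cannot be confined to any fixed number of quantifier alternations. The same two obstacles appear within the common fragment of LTL and CTL.

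Our bounds are matched by upper bounds for the tests that we construct. We have not proved an upper bound valid for all the tests that have a CTL equivalent, and it remains open here whether two exponentials always suffice. We also do not know whether deterministic tests can need more than polynomially many alternations.

Finally, [5] offers a second translation of processes, which inserts an auxiliary state between consecutive actions. A formula that may inspect these states can imitate a single step with an until, so the proof of Lemma 3 does not apply. It would be interesting to determine the cost of the conversion in that setting.
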